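# On the optimal number of references for linear fused Gromov-Wasserstein distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear fused Gromov-Wasserstein distance (`linearFGW`) compares two graphs through their barycentric projections onto a common reference. We determine how many references each of $N$ graphs needs in order to recover every pairwise `FGW` value within a factor $D$. The estimate is `linearFGW` plus the variance lost in the two projections. For every integer $k\ge1$ and $2k-\frac12<D<2k+1$, the answer is $N^{1/k}$ up to logarithmic factors. In particular, it is $N^{2/D}$ for every even $D$. The result has two parts: 1) a construction whose guarantee does not depend on graph sizes, feature dimension or the range of distances, and which improves the classical factor $(2k-1)^2$ to less than $2k$; 2) an unconditional lower bound for arbitrary references and transport plans. Both include the Wasserstein and Gromov-Wasserstein distances as special cases.

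## 1 Introduction

Learning from collections of molecules, proteins or networks often starts with comparing their members. The fused Gromov-Wasserstein distance (`FGW`) [2] does this using both node features and topology, at the price of one nonconvex optimal transport (OT) problem per pair. Nguyen and Tsuda [1] proposed to align each graph with a single reference and to compare the resulting vectors. Their distance, `linearFGW`, represents the geometry of $N$ graphs by $N$ transport plans instead of $N(N-1)/2$.

The known guarantees for this approach have two limitations: 1) the error is controlled by distances to the reference, so it can be much larger than the distance between two similar graphs; 2) using several references is a natural remedy [5], but it is not known how many are needed. To our knowledge, the best general bound comes from applying the landmark construction of Thorup and Zwick [6] to the pseudometric $\sqrt{\mathrm{FGW}}$. About $N^{1/k}$ references per graph then approximate `FGW` within a factor $(2k-1)^2$. The square appears because `FGW` itself violates the triangle inequality.

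We show that the square can be removed, and that almost nothing more can be gained:

1. With $O(N^{1/k}\log^3N)$ references per graph, every factor $D>2k-\frac12$ is achievable. The references are data graphs, and the plans are short compositions of optimal plans.
2. Every factor $D<2k+1$ requires $\Omega(N^{1/k}/\log N)$ references per graph on some data sets, however references and plans are chosen. In particular, $O(N)$ plans cannot guarantee any constant factor.
3. A polynomial lower bound remains true if barycentric projections are replaced by arbitrary Euclidean embeddings.

The upper bound uses the linear structure of the embedding. Two independent random alignments of one graph with one reference give displacement vectors whose expected inner product is nonnegative. Their costs therefore add on average, as distances in a metric would. A regularization lemma for random walks turns this average statement into a guarantee for every pair.

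Section 2 reviews earlier work. Section 3 defines the distance and states the upper bound, and Section 4 states the lower bounds. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Related Work

### 2.1 Linear Optimal Transport

Wang et al. [3] introduced linear OT. Beier et al. [4] and Nguyen and Tsuda [1] extended it to the Gromov-Wasserstein and `FGW` distances. Wilson et al. [9] studied the variance lost by barycentric projection. Nguyen et al. [5] linearized a spectral graph distance, accounted for a similar loss, and considered several references. The error bounds in [1, 4, 5] involve distances to the reference. For Wasserstein spaces, bi-Hölder estimates are available [7, 8], but these do not bound relative error. Li and Anantharam [10] studied the related problem of finding one joint coupling that is nearly optimal for all pairs.

### 2.2 Landmarks and Spanners

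Thorup and Zwick [6] assign $O(N^{1/k}\log N)$ landmarks to each point of an $N$-point metric space, so that every pair has a route through a common landmark with stretch at most $2k-1$. Har-Peled et al. [11] obtained spanners of comparable size and stretch $O(\sqrt k)$ in Euclidean space, using locality-sensitive hashing. Andoni et al. [12] construct spanners from nearest neighbor search. The Euclidean result cannot be transferred to OT by an embedding of bounded distortion, because the 2-Wasserstein space contains the square root of every finite metric almost isometrically [13].

### 2.3 Random Walks and Coverings

The bound on the *mean* cost of a random walk that we use is Ball's Markov type inequality [14]. It was extended to nonnegative curvature by Ohta [15], and to quotients and Wasserstein spaces through lifted chains by Zolotov [16]. We need concentration in addition. Our argument for it is in the spirit of weak regularity [17] and of the treatment of dense clusters in data-dependent hashing [18]. We also borrow the pigeonhole argument over walk lengths from [19], shared random thresholds from [20], heavy children from [21], and homology covers from [22].

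## 3 Proposed Distance for Graphs: Linear FGW with Several References

A measure graph $G=(\mathbf X,\mathbf A,\mu)$ has finitely many nodes, features $\mathbf x_i\in\mathbb R^d$, a real structure matrix $\mathbf A$, and a positive probability vector $\mu$. We fix $\alpha\in[0,1]$ throughout, and $N\ge2$.

### 3.1 `FGW`: Costs and Compositions of Plans

A plan $\gamma$ from $G=(\mathbf X,\mathbf A,\mu)$ to $H=(\mathbf Y,\mathbf B,\nu)$ is a coupling of $\mu$ and $\nu$. Set

$$
\operatorname{cost}(\gamma)=\sum_{i,j,i',j'}\Big[(1-\alpha)\|\mathbf x_i-\mathbf y_j\|^2+\alpha|\mathbf A_{ii'}-\mathbf B_{jj'}|^2\Big]\gamma_{ij}\gamma_{i'j'},
\qquad
\mathrm{FGW}(G,H)=\min_\gamma\operatorname{cost}(\gamma).
$$

We write $w=\sqrt{\mathrm{FGW}}$. If $\gamma'$ is a plan from $H$ to a third graph, the composition of the two plans is $\gamma\circ\gamma'=\gamma\operatorname{diag}(\nu)^{-1}\gamma'$.

Associate with $G$ the Hilbert space $\mathcal H_G=L^2(\mu\otimes\mu;\mathbb R^{d+1})$ and the vector

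$$f_G(i,i')=\big(\sqrt{1-\alpha}\,\mathbf x_i,\ \sqrt\alpha\,\mathbf A_{ii'}\big).$$

A plan defines a conditional expectation operator $T_\gamma:\mathcal H_H\to\mathcal H_G$ by

$$(T_\gamma h)(i,i')=\frac1{\mu_i\mu_{i'}}\sum_{j,j'}\gamma_{ij}\gamma_{i'j'}\,h(j,j').$$

It is a contraction, $T_{\gamma^\top}=T_\gamma^*$, and $T_{\gamma\circ\gamma'}=T_\gamma T_{\gamma'}$. Expanding the squares gives

$$\operatorname{cost}(\gamma)=\|f_G\|^2+\|f_H\|^2-2\langle f_G,T_\gamma f_H\rangle.\tag{1}$$

### 3.2 `linearFGW`⁺: A Certified Estimate

Let $\pi$ and $\pi'$ be plans from a reference $R$ to $G$ and $H$. The vector $\Phi_\pi=T_\pi f_G$ consists of the node and edge barycentric projections of [1]. Thus $\mathrm{linearFGW}(\pi,\pi')=\|\Phi_\pi-\Phi_{\pi'}\|^2$, where coordinates are weighted by the reference measure as in the appendix of [1]. Projection can erase differences between graphs, so we keep one more number.

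**Definition 1.** The residual of $\pi$ is $r_\pi=\|f_G\|^2-\|\Phi_\pi\|^2\ge0$, and

$$\mathrm{linearFGW}^+(\pi,\pi')=\|\Phi_\pi-\Phi_{\pi'}\|^2+r_\pi+r_{\pi'}.$$

The residual vanishes when the plan is induced by a map on the reference nodes, for instance a permutation.

**Lemma 1.** *With this notation,*

$$\mathrm{linearFGW}^+(\pi,\pi')=\operatorname{cost}(\pi^\top\!\circ\pi')=\operatorname{cost}(\pi)+\operatorname{cost}(\pi')-2\langle\Phi_\pi-f_R,\Phi_{\pi'}-f_R\rangle.\tag{2}$$

*Moreover, $\|\Phi_\pi-f_R\|^2\le\operatorname{cost}(\pi)$, and $\sqrt{\operatorname{cost}}$ is subadditive under composition.*

The estimate is therefore the cost of an explicit plan from $G$ to $H$, and is never below $\mathrm{FGW}(G,H)$.

**Definition 2.** A *reference system* for a data set gives each graph $G$ a list of *entries* $(R,\pi)$, where $R$ is any measure graph and $\pi$ is any plan from $R$ to $G$. It has *stretch* $D$ if every two data graphs $G,H$ have entries $(R,\pi)$ and $(R,\pi')$ with the same reference and

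$$\mathrm{linearFGW}^+(\pi,\pi')\le D\cdot\mathrm{FGW}(G,H).$$

Let $m_\alpha(N,D)$ be the least $m$ such that every data set of $N$ measure graphs has a system of stretch $D$ with at most $m$ entries per graph.

A reference used with two different plans counts twice. The method of [1] uses one entry per graph.

### 3.3 Selection of Reference Measure Graphs

**Theorem 2.** *For every integer $k\ge1$ and every $\varepsilon>0$ there is $C=C(k,\varepsilon)$ with the following property. Every data set of $N$ measure graphs has a reference system with at most $CN^{1/k}\log^3N$ entries per graph, in which every pair $G,H$ has entries $(R,\pi)$ and $(R,\pi')$ satisfying*

1. $\mathrm{linearFGW}^+(\pi,\pi')\le(2k-\tfrac12+\varepsilon)\,\mathrm{FGW}(G,H)$;
2. $w(G,R)+w(R,H)\le(\sqrt{k-1}+\sqrt k+\varepsilon)\,w(G,H)$.

*Each reference is a data graph, and each plan is a composition of at most $k+1$ optimal plans.*

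By the second claim and Lemma 1, replacing each plan by an *optimal* plan from its reference gives stretch less than $4k-2$ when $\varepsilon$ is small. The second claim also gives two-hop spanners for $w$, and hence for the 2-Wasserstein distance, with $O(N^{1+1/k}\log^3N)$ edges and stretch less than $2\sqrt k$.

The proof rests on two lemmas. We denote data graphs by letters $x,y$, regard pairs of them as edges, and fix optimal plans with $\gamma_{yx}=\gamma_{xy}^\top$. The *plan along a walk* is the composition of the plans of its edges. A walk of length zero has the identity plan.

If each edge costs at most $1$, a walk of length $j$ can cost $j^2$. The first lemma finds a constant fraction of the edges on which walks rarely cost much more than $j$.

**Lemma 3.** *For every $k\ge1$ and $\eta\in(0,1)$ there is $c=c(k,\eta)>0$ with the following property. Let $E$ be a nonempty set of pairs with $\mathrm{FGW}\le1$. There is $E^*\subseteq E$ with $|E^*|\ge c|E|$ such that, for the stationary simple random walk $X_0,\dots,X_k$ on $E^*$, the cost $S_j$ of the plan along $X_0,\dots,X_j$ satisfies*

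$$\mathbb E(S_j-j)_+\le\eta\qquad(0\le j\le k).$$

**Lemma 4.** *Let $k\ge1$ and $0<\varepsilon\le\frac12$. Let $E$ be a set of pairs with $\mathrm{FGW}\le1$ among $N$ graphs. One can give each endpoint at most $C(k,\varepsilon)N^{1/k}\log N$ entries so that each pair in $E$ has entries $(R,\pi)$ and $(R,\pi')$ with*

$$\mathrm{linearFGW}^+(\pi,\pi')\le2k-\tfrac12+\varepsilon,\qquad
\sqrt{\operatorname{cost}(\pi)}+\sqrt{\operatorname{cost}(\pi')}\le\sqrt{k-1}+\sqrt k+\varepsilon.\tag{3}$$

*All plans are taken along walks in $E$ of length at most $k$.*

### 3.4 Implementation Details

An entry is stored as the name of $R$, the vector $\Phi_\pi$ and the number $r_\pi$. Comparing two graphs takes a minimum over their common references and requires no OT solver. This minimum need not be a squared Euclidean distance.

Residuals can be eliminated by enlarging the references. Suppose $R$, with measure $\sigma$, occurs in entries with plans $\pi_1,\dots,\pi_s$. Split each node $z$ into nodes $(z,u_1,\dots,u_s)$ of mass $\sigma_z\prod_t(\pi_t(z,u_t)/\sigma_z)$, discarding those of mass zero. The plans become coordinate maps, and the composed plans between distinct entries are unchanged. The first claim of Theorem 2 then holds for the uncorrected `linearFGW`.

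Our selection procedure inspects all pairwise optimal plans. Theorem 2 therefore bounds the number of plans that must be kept, and makes no claim about the work needed to choose them. Its constant also grows rapidly with $k$.

## 4 Optimality Results

### 4.1 Data sets

The hard data sets are indexed by the vertices of an auxiliary graph $\Gamma$. A *cover* of $\Gamma$ is a graph with a homomorphism onto $\Gamma$ that is bijective on the edges at each vertex.

**Lemma 5.** *Fix $k\ge1$. For every sufficiently large $N=2n$, with $\Delta=n^{1/k}$, there are a connected bipartite graph $\Gamma=(V,E)$ on $N$ vertices and a finite connected cover $\Gamma'$ of girth greater than $2k|E|$ with the following properties.*

*(a) $|E|\ge n\Delta/4$, and all degrees are at most $\Delta$. The adjacency matrix is the sum of a matrix with entries in $[0,\Delta/(2n)]$ and a symmetric matrix of operator norm $O(\sqrt{\Delta\log N})$.*

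*(b) For all $o,x\in V$, at most $3\log_2N$ neighbors $y$ of $x$ satisfy $\operatorname{dist}_\Gamma(o,y)=\operatorname{dist}_\Gamma(o,x)-1\le k-1$.*

*(c) For every $\xi>0$ there are measure graphs $(G_x)_{x\in V}$ with $\mathrm{FGW}(G_x,G_y)\le\frac12$ for $xy\in E$. Some nodes $u$ of $G_x$ are* placed *at a vertex $a(u)$ of $\Gamma'$ over $x$. For all $x,y\in V$, if $(u,v)$ is drawn from a plan $\gamma$ from $G_x$ to $G_y$ of cost at most $N$, then*

$$\mathbb P(u,v\text{ are placed})\ge\tfrac12-\xi,\qquad
\mathbb E\big[\operatorname{dist}_{\Gamma'}(a(u),a(v));\ u,v\text{ are placed}\big]\le\operatorname{cost}(\gamma)+\xi.$$

The graphs $G_x$ are weighted, and their sizes and feature dimension grow with $N$.

### 4.2 Results

**Theorem 6.** *Let $k\ge1$ and $1\le D<2k+1$. There is $c=c(k,D)>0$ such that, for every $N$, some data set of $N$ measure graphs requires at least $cN^{1+1/k}/\log N$ entries in total in every reference system of stretch $D$.*

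Combining Theorems 2 and 6 gives our main conclusion.

**Corollary 7.** *For every $\alpha\in[0,1]$, every integer $k\ge1$ and $2k-\frac12<D<2k+1$,*

$$c\,\frac{N^{1/k}}{\log N}\ \le\ m_\alpha(N,D)\ \le\ C\,N^{1/k}\log^3N,$$

*where $c,C>0$ depend only on $D$.*

For $k\ge2$, applying Theorem 6 with $k-1$ also shows that the infimum of the stretches achievable with $N^{1/k}\operatorname{polylog}N$ entries per graph lies in $[2k-1,\,2k-\frac12]$. Table 1 compares the bounds.

**Table 1:** Stretch for `FGW` with a given number of entries per graph, ignoring logarithmic factors.

| Entries | From [6] | Optimal plans (ours) | Composed plans (ours) | Lower bound (ours) |
|---|---|---|---|---|
| $N^{1/2}$ | 9 | 5.83 | $3.5+\varepsilon$ | 3 |
| $N^{1/3}$ | 25 | 9.90 | $5.5+\varepsilon$ | 5 |
| $N^{1/10}$ | 361 | 37.98 | $19.5+\varepsilon$ | 19 |

The next statement covers the uncorrected `linearFGW`, any rescaling of it, and any other embeddings attached to references.

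**Proposition 8.** *Fix an integer $D\ge1$. For all large $N$ there is a data set of $N$ measure graphs with the following property. Suppose each graph $G$ has at most $m$ indices $R$, with one Hilbert space vector $\Psi_R(G)$ for each, and every pair satisfies*

$$\mathrm{FGW}(G,H)\le\min_{R\text{ shared}}\|\Psi_R(G)-\Psi_R(H)\|^2\le D\cdot\mathrm{FGW}(G,H).$$

*Then $m\ge c(D)N^{1/(8D)}/\sqrt{\log N}$, where $c(D)>0$.*

## 5 Conclusion and Future Work

We have determined the number of references needed to linearize `FGW` with stretch $D$, up to logarithmic factors, on an interval around every even integer. Although `FGW` is a squared distance, its trade-off matches the Thorup–Zwick trade-off for metrics to within an additive $\frac12$ in the stretch.

Three questions remain: 1) for $k\ge2$ and $2k-1\le D\le2k-\frac12$, we only know that the exponent lies between $1/k$ and $1/(k-1)$; 2) if every plan must be an optimal plan from a data graph, our bounds on the stretch differ by a factor of about two; 3) it would be useful to identify data sets on which the references can be selected without inspecting all pairs.

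## A Appendix

### A.1 Proof of Lemma 1

By (1) and $T_{\pi^\top\circ\pi'}=T_\pi^*T_{\pi'}$, the first two expressions in (2) both equal $\|f_G\|^2+\|f_H\|^2-2\langle\Phi_\pi,\Phi_{\pi'}\rangle$. Equation (1) also gives $\operatorname{cost}(\pi)=\|\Phi_\pi-f_R\|^2+r_\pi$. This yields the third expression and the stated inequality.

For consecutive plans $\gamma_1,\dots,\gamma_j$ through graphs $G_0,\dots,G_j$, let $\omega_0,\dots,\omega_j$ be the Markov chain of node pairs with $(\omega_{i-1},\omega_i)\sim\gamma_i\otimes\gamma_i$. Then

$$\operatorname{cost}(\gamma_1\circ\dots\circ\gamma_j)=\mathbb E\Big\|\sum_{i=1}^j\big(f_{G_i}(\omega_i)-f_{G_{i-1}}(\omega_{i-1})\big)\Big\|^2.\tag{4}$$

Minkowski's inequality gives subadditivity. In particular, $w$ is a pseudometric. ∎

### A.2 Proof of Lemma 3

Write $T_{xy}=T_{\gamma_{xy}}$ and $v_{xy}=T_{xy}f_y-f_x\in\mathcal H_x$. By Lemma 1, $\|v_{xy}\|\le1$ for $xy\in E$. Expand (4), and condition the product of the $i$th and $l$th increments on $\omega_i$. This gives

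$$S_j=\sum_{i=1}^j\mathrm{FGW}(X_{i-1},X_i)-2\sum_{1\le i<l\le j}I_{il},\tag{5}$$

where

$$I_{il}=\big\langle v_{X_iX_{i-1}},\ T_{X_iX_{i+1}}\cdots T_{X_{l-2}X_{l-1}}\,v_{X_{l-1}X_l}\big\rangle.$$

The product of operators is empty when $l=i+1$. We will choose a bipartite $E^*$ on which each term of (5) is almost determined by the side of $X_0$.

**Step 1: the mean.** For the stationary walk on any bipartite subset of $E$, we claim that

$$\mathbb E[S_j\mid\text{side of }X_0]\le j.\tag{6}$$

Weight $\bigoplus_x\mathcal H_x$ by the stationary distribution, and set $(\mathbf Th)_x=\deg(x)^{-1}\sum_{y\sim x}T_{xy}h_y$. This operator is a self-adjoint contraction. Put $f=(f_x)_x$. By (1) and the inequality $1-\lambda^j\le j(1-\lambda)$ on $[-1,1]$,

$$\mathbb ES_j=2\langle f,(I-\mathbf T^j)f\rangle\le j\,\mathbb ES_1\le j.$$

For odd $j$, reversing the walk preserves $S_j$ and exchanges the sides. The two conditional means are thus equal, which proves (6).

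For even $j$, apply the same spectral inequality to $\mathbf T^2$ and to the restriction of $f$ to one side. This bounds the left side of (6) by $\frac j2\mathbb E[S_2\mid\text{side of }X_0]$. Given $X_1$, the vertices $X_0$ and $X_2$ are independent and identically distributed, so $\mathbb E[I_{12}\mid X_1]\ge0$. Hence $\mathbb E[S_2\mid X_1]\le2$, and (6) follows.

**Step 2: pruning one family of vectors.** Let $(a_s)_{s\in F}$ be a finite nonempty family in the unit ball of a Hilbert space, and let $\delta,\theta\in(0,1)$. We claim that there are $F'\subseteq F$ and $b$ with $\|b\|\le1$ such that $|F'|\ge(\theta/2)^{1/\delta^2}|F|$ and

$$\#\{s\in F':|\langle u,a_s-b\rangle|>\delta\}\le\theta|F'|\qquad\text{for all }\|u\|\le1.\tag{7}$$

For integers $t\ge0$, put

$$n_t=\max_b\#\{s\in F:\|a_s-b\|^2\le1-t\delta^2\}.$$

Then $n_0=|F|$, and $n_t=0$ for $t>1/\delta^2$. Take the first $t$ with $n_{t+1}\le\frac\theta2n_t$. It satisfies $n_t\ge(\theta/2)^t|F|>0$, and so $t\le1/\delta^2$. Let $b$ and $F'$ attain $n_t$. By projecting onto the unit ball, we may assume $\|b\|\le1$.

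If $s\in F'$ and $\langle u,a_s-b\rangle>\delta$, then $\|a_s-b-\delta u\|^2\le1-(t+1)\delta^2$. At most $n_{t+1}$ indices have this property. The same holds for $-u$, which proves (7).

**Step 3: pruning the edges.** Set $\delta=\eta/(8k^3)$. Start with a bipartite subset containing at least half of $E$. For $m=0,\dots,k-2$ in order, perform one round for each of the two sides. In a round, at every vertex $x$ of that side that still has edges, apply Step 2 to the vectors

$$a^0_{xy}=v_{xy},\qquad a^m_{xy}=T_{xy}\,b^{m-1}_y\quad(m\ge1),$$

indexed by the remaining edges at $x$. Call the resulting center $b^m_x$, and keep only the selected edges.

In a final round, classify each edge $xy$, with $x$ on the first side, by the numbers

$$\mathrm{FGW}(x,y),\qquad\langle b^0_x,b^m_x\rangle,\qquad\langle b^0_y,b^m_y\rangle\qquad(0\le m\le k-2),$$

using intervals of length $\delta$. There are at most $(3/\delta)^{2k}$ classes. Let $E^*$ be a largest one.

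The parameters $\theta$ are fixed beforehand, from the last round to the first. In each round, $\theta$ is $\delta$ times the fraction of edges guaranteed to survive all later rounds. Thus $|E^*|\ge c(k,\eta)|E|$.

Consider a round for $m$, and let $E'$ be the edge set just after it. Let $x$ be a vertex of $E^*$ on the side of that round, and let $Y$ be a uniform $E^*$-neighbor of $x$. By (7),

$$\sup_{\|u\|\le1}\mathbb P\big(|\langle u,a^m_{xY}-b^m_x\rangle|>\delta\big)\le\theta\,\frac{\deg_{E'}(x)}{\deg_{E^*}(x)}.$$

Multiply by the stationary weight $\deg_{E^*}(x)/(2|E^*|)$ and sum over that side. The result is at most $\theta|E'|/(2|E^*|)\le\delta/2$. The inner products are bounded by $2$, so adding the two sides gives

$$\mathbb E\big|\langle U,\ a^m_{X_sX_{s+1}}-b^m_{X_s}\rangle\big|\le3\delta\tag{8}$$

for every $U$ in the unit ball of $\mathcal H_{X_s}$ that is a function of $X_0,\dots,X_s$. By reversibility, (8) also holds with $X_{s-1}$ in place of $X_{s+1}$ when $U$ is a function of $X_s$.

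**Step 4: concentration.** Fix $i<l\le k$, and let $m=l-i-1$. In $I_{il}$, replace $v_{X_{l-1}X_l}$ by $b^0_{X_{l-1}}$. Next replace $T_{X_{l-2}X_{l-1}}b^0_{X_{l-1}}$ by $b^1_{X_{l-2}}$, and continue until the second argument is $b^m_{X_i}$. Each replacement has expected absolute error at most $3\delta$. Indeed, moving the preceding operators to the first argument by taking adjoints produces a vector $U$ allowed in (8). Finally, replace $v_{X_iX_{i-1}}$ by $b^0_{X_i}$, using the reversed form of (8).

There are $m+2\le k$ replacements, so

$$\mathbb E\big|I_{il}-\langle b^0_{X_i},b^m_{X_i}\rangle\big|\le3k\delta.$$

By the final round, this last inner product and the edge costs in (5) are each within $\delta$ of a function of the side of $X_0$. Hence $S_j$ is within $j\delta+4k\delta j(j-1)\le4k^3\delta$ of such a function in $L^1$. Together with (6), this gives

$$\mathbb E(S_j-j)_+\le\mathbb E\big|S_j-\mathbb E[S_j\mid\text{side of }X_0]\big|\le8k^3\delta=\eta.\qquad∎$$

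### A.3 Proof of Lemma 4

Call a pair *served* if it has entries satisfying (3). It suffices to serve a fraction $c(k,\varepsilon)>0$ of any nonempty $E$ with $C(k,\varepsilon)N^{1/k}$ entries per endpoint. Repeating this $O_{k,\varepsilon}(\log N)$ times on the unserved pairs proves the lemma.

Apply Lemma 3 with $\eta=\varepsilon^3/(128k^2)$. Let $p_j(x,R)$ be the $j$-step transition probability from $x$ to $R$ on $E^*$. By reversibility, it equals $\mathbb P(X_0=R\mid X_j=x)$.

**Step 1: choosing the walk length.** Put $\Lambda=(2N)^{1/k}$. There are at most $N$ vertices, so $p_k(X_k,X_0)\ge1/(2N)$ with probability at least $\frac12$. Also, $p_0(X_0,X_0)=1$. On that event, one of the $k$ successive ratios is at least $1/\Lambda$. Hence there is a fixed $j\in\{1,\dots,k\}$ for which

$$\mathcal A=\{\Lambda\,p_j(X_j,X_0)\ge p_{j-1}(X_{j-1},X_0)\}$$

has probability at least $1/(2k)$. This event depends only on $(R,x,y)=(X_0,X_{j-1},X_j)$.

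**Step 2: two independent alignments.** Let $W$ be the walk $(X_0,\dots,X_j)$ conditioned on $\mathcal A$. Let $W'$ be a conditionally independent copy of $W$ given its endpoints $(R,y)$. Let $\pi$ be the plan along the first $j-1$ steps of $W$, let $\pi''$ be the plan along all of $W$, and let $\pi'$ be the plan along $W'$. By Lemma 3,

$$\mathbb E\big(\operatorname{cost}(\pi)-(j-1)\big)_+\le2k\eta,\qquad
\mathbb E\big(\operatorname{cost}(\pi')-j\big)_+\le2k\eta.\tag{9}$$

Define

$$g=\mathbb E[\Phi_\pi-f_R\mid R,y],\qquad
g'=\mathbb E[\Phi_{\pi'}-f_R\mid R,y]=\mathbb E[\Phi_{\pi''}-f_R\mid R,y].$$

Since $\Phi_{\pi''}-\Phi_\pi=T_\pi v_{xy}$ has norm at most $1$, we have $\|g-g'\|\le1$. Conditional independence now gives

$$\mathbb E\big[\langle\Phi_\pi-f_R,\Phi_{\pi'}-f_R\rangle\mid R,y\big]=\langle g,g'\rangle\ge-\tfrac14\|g-g'\|^2\ge-\tfrac14.$$

By (2) and (9),

$$\mathbb E\,\mathrm{linearFGW}^+(\pi,\pi')\le(j-1)+j+4k\eta+\tfrac12\le2k-\tfrac12+\tfrac\varepsilon2.$$

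Markov's inequality shows that the first condition in (3) holds with probability at least $\varepsilon/(4k)$. Each of the two positive parts in (9) exceeds $\varepsilon^2/4$ with probability at most $8k\eta/\varepsilon^2=\varepsilon/(16k)$. If neither does, the second condition holds. Thus (3) holds with probability at least $\varepsilon/(8k)$.

Let $h(R,x,y)$ be the conditional probability of (3) given the triple $(R,x,y)$ of $W$. Set it to zero for triples that $W$ cannot produce.

**Step 3: the lists.** Draw independent uniform numbers $U_R\in[0,1]$, one for each vertex $R$ of $E^*$. Assign entries of two kinds.

- If $U_R<p_{j-1}(x,R)$, give $x$ an entry with reference $R$. Take its plan along a walk drawn from the law of $(X_0,\dots,X_{j-1})$ given $X_0=R$ and $X_{j-1}=x$.
- If $U_R<\Lambda p_j(y,R)$ and $W$ can have endpoints $(R,y)$, give $y$ an entry with reference $R$. Take its plan along a walk drawn from the law of $W$ given these endpoints.

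All walks are drawn independently.

Fix a directed edge $(x,y)$ of $E^*$ and a vertex $R$ with $h(R,x,y)>0$. By the definition of $\mathcal A$, whenever $x$ receives the first kind of entry, $y$ receives the second. This happens with probability $p_{j-1}(x,R)$. Since $\mathcal A$ depends only on $(R,x,y)$, the Markov property shows that the two plans have the conditional law of $(\pi,\pi')$ from Step 2.

Different references are independent. The pair is therefore served with probability at least $1-e^{-t_{xy}}\ge t_{xy}/2$, where

$$t_{xy}=\sum_Rp_{j-1}(x,R)\,h(R,x,y)\le1.$$

The edge $(X_{j-1},X_j)$ is uniform among directed edges, and given this edge $X_0$ has law $p_{j-1}(X_{j-1},\cdot)$. The average of $t_{xy}$ is thus at least $\mathbb P(\mathcal A)\,\varepsilon/(8k)$. The expected fraction of $E^*$ that is served is at least $\varepsilon/(32k^2)$.

For each vertex, the number of entries of either kind is a sum of independent Bernoulli variables with mean at most $\Lambda$. By the Chernoff bound, it is at least $s$ with probability at most $2^{-s}$ whenever $s\ge6\Lambda$. Take $s=C(k,\varepsilon)N^{1/k}\ge6\Lambda$ large enough that $2N2^{-s}\le\varepsilon/(64k^2)$. Some outcome then has at most $2s$ entries per vertex and serves at least a fraction $\varepsilon/(64k^2)$ of $E^*$. ∎

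### A.4 Proof of Theorem 2

Fix $0<\delta\le\frac12$. Put $\rho_i=(1+\delta)^i$ for $i\in\mathbb Z$, and $L=\lceil\log_{1+\delta}(N/\delta)\rceil$.

The *clusters of level $i$* are the connected components of the graph joining pairs with $w\le\rho_i$. The *children* of such a cluster are the clusters of level $i-L$ that it contains. Each child has $w$-diameter at most $N\rho_{i-L}\le\delta\rho_i$. Call one largest child *heavy* and the others *light*.

At all sufficiently low levels, the clusters are the classes of graphs at distance zero. Fix a *leader* in each class. Recursively, let the leader of a cluster be the leader of its heavy child.

A light child has at most half the size of its parent. Considering each residue of $i$ modulo $L$ separately, a given graph lies in a light child at no more than $L\log_2N$ levels. Its clusters therefore have at most $1+L\log_2N$ distinct leaders. Give the graph an entry for each of these leaders, with an optimal plan. This handles all pairs at distance zero.

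For each level $i$, let $E_i$ consist of the pairs of distinct leaders of light children at that level whose distance is at most $(1+2\delta)\rho_i$. Rescale features and matrices so that this distance becomes $1$, and apply Lemma 4 to $E_i$ with parameter $\delta$. Every graph $x$ in a light child with leader $x^*$ receives the resulting entries of $x^*$, with each plan composed with an optimal plan from $x^*$ to $x$.

Each graph receives $O(N^{1/k}\log N)$ entries at each of at most $L\log_2N$ levels. The total is $O_{k,\delta}(N^{1/k}\log^3N)$.

Now let $\rho_{i-1}<w(x,y)\le\rho_i$. The two graphs lie in the same cluster of level $i$.

Suppose one of them lies in its heavy child. Both have optimal plans from the leader $R$ of the cluster, and

$$w(x,R)+w(R,y)\le(1+2\delta)\rho_i\le(1+2\delta)(1+\delta)\,w(x,y).$$

By Lemma 1, this proves both claims for small $\delta$.

Otherwise both lie in light children. These children are distinct, since $\delta\rho_i\le\rho_{i-1}$. Their leaders form a pair in $E_i$. By Lemma 4 and subadditivity, $x$ and $y$ have entries with a common reference such that

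$$\sqrt{\mathrm{linearFGW}^+(\pi,\pi')}\le\Big[(1+2\delta)\sqrt{2k-\tfrac12+\delta}+2\delta\Big]\rho_i,$$

$$\sqrt{\operatorname{cost}(\pi)}+\sqrt{\operatorname{cost}(\pi')}\le\Big[(1+2\delta)\big(\sqrt{k-1}+\sqrt k+\delta\big)+2\delta\Big]\rho_i.$$

We have $\rho_i\le(1+\delta)w(x,y)$, and the cost of a plan is at least the corresponding `FGW` value. Choosing $\delta$ small in terms of $k$ and $\varepsilon$ completes the proof. ∎

### A.5 Proof of Lemma 5

**The graph $\Gamma$.** Take a random bipartite graph with two sides of size $n$ and edge probability $\Delta/(2n)$. Since $\Delta/\log n\to\infty$, with probability tending to one it is connected, has at least $n\Delta/4$ edges, and has all degrees at most $\Delta$.

The matrix Bernstein inequality [23] states that independent centered symmetric $N\times N$ matrices $Z_e$ with $\|Z_e\|\le1$ and $\|\sum_e\mathbb EZ_e^2\|\le v$ satisfy

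$$\mathbb P\Big(\Big\|\sum_eZ_e\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$

Applied to the centered contributions of the edges, with $v=\Delta/2$, it gives the rest of (a).

For (b), run breadth-first search from $o$ until layer $i\le k-1$ has been found. The edges between this layer and the undiscovered vertices have not been exposed. If the layer has at most $\Delta^{k-1}=n/\Delta$ vertices, the number of neighbors in it of a given undiscovered vertex is binomial with mean at most $\frac12$. This number is at least $s$ with probability at most $2^{-s}$. The degree bound implies the bound on the layer size. A union bound over the $kN^2$ choices of $(o,i,x)$ shows that (b) also holds with probability tending to one.

**The covers.** We use the homology cover, as in [22]. Given a finite connected graph $\Gamma_0=(V_0,E_0)$, form a graph on $V_0\times\{0,1\}^{E_0}$ by joining $(a,s)$ to $(b,s\oplus1_{ab})$ for each edge $ab$. Any connected component is a cover of $\Gamma_0$, and it has two properties.

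First, its girth is at least twice that of $\Gamma_0$. Indeed, a cycle projects to a closed nonbacktracking walk, whose edge set contains a cycle, and this walk uses every edge an even number of times.

Second, any two of its vertices satisfy

$$\|s-s'\|^2\ge\operatorname{dist}_{\Gamma_0}(a,b).\tag{10}$$

Indeed, for $a\ne b$, the edge set $s\oplus s'$ has odd degree exactly at $a$ and $b$, so it contains a path between them.

Iterate the construction, starting from $\Gamma$, to obtain $\Gamma'$ of girth greater than $2k|E|$. Apply it once more to obtain $\Gamma''$. Write a vertex of $\Gamma''$ as $u=(a(u),s(u))$, where $s(u)\in\{0,1\}^q$ and $q$ is the number of edges of $\Gamma'$.

**The measure graphs.** The placed nodes of $G_x$ are the vertices of $\Gamma''$ over $x$. They share mass $\frac12$ equally and have type $t(u)=0$. Add anchor nodes $1,\dots,q$, each of mass $1/(2q)$, with types $t(i)=i$.

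Let $M$ be large. A placed node has feature $(s(u),0)$, and anchor $i$ has feature $(0,Mi)$. The structure matrix is

$$\mathbf A_{uu'}=M\big(t(u)+t(u')\big)+B_{uu'},$$

where $B_{ui}=B_{iu}=\sqrt q\,s(u)_i$ for a placed node $u$ and an anchor $i$. All other entries of $B$ are zero.

For $xy\in E$, match placed nodes along the edges of $\Gamma''$, and match each anchor with itself. Along an edge, $s$ changes in exactly one coordinate. The feature cost and the structure cost of this plan are both $\frac12$, so $\mathrm{FGW}(G_x,G_y)\le\frac12$.

Now let $\gamma$ be a plan of cost at most $N$ between any two of the graphs, and let $(u,v)\sim\gamma$. Put $\tau=t(u)-t(v)$ and $\kappa=\mathbb P(\tau\ne0)$. The integer $\tau$ has mean zero. Hence the square root of the feature cost is at least $M\sqrt\kappa$, and the square root of the structure cost is at least $M\sqrt{2\kappa}-\sqrt q$. One of these costs has coefficient at least $\frac12$ in $\operatorname{cost}(\gamma)$. It follows that

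$$M\sqrt\kappa\le\sqrt{2N}+\sqrt q.$$

Thus $\kappa\to0$ as $M\to\infty$, uniformly in $\gamma$.

Both nodes are placed with probability at least $\frac12-\kappa$. Let

$$Q=\mathbb E\big[\|s(u)-s(v)\|^2;\ u,v\text{ are placed}\big].$$

The feature cost is at least $Q$. Each anchor is matched with itself with mass at least $1/(2q)-\kappa$. Counting only the terms that combine such a match with a match of placed nodes, the structure cost is at least $(1-2q\kappa)Q$. Therefore $(1-2q\kappa)Q\le\operatorname{cost}(\gamma)\le N$. Together with (10), this proves (c) for large $M$. ∎

### A.6 Proof of Theorem 6

We may assume that $N$ is large and even. An odd $N$ is handled by adding one graph, and small $N$ by decreasing $c$. Put

$$\beta=\frac14\Big(1-\frac D{2k+1}\Big)>0,$$

and take the data set of Lemma 5 with $\xi=\beta/2$.

Consider a system of stretch $D$ with $\Xi$ entries in total. For each $xy\in E$, fix a witnessing pair of entries $(R,\pi)$ and $(R,\pi')$. By Lemma 1, $\operatorname{cost}(\pi^\top\!\circ\pi')\le D/2$.

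For each reference, draw one node $z$ from its measure. For each entry with that reference, independently draw a node of its data graph from the plan conditioned on $z$. The two nodes of a witnessing pair have joint law $\pi^\top\!\circ\pi'$.

Call $xy$ *short* if both of these nodes are placed and their places are at distance at most $2k-1$ in $\Gamma'$. Since $\Gamma$ is bipartite, vertices over $x$ and $y$ are at odd distance. A distance greater than $2k-1$ is therefore at least $2k+1$. Lemma 5(c) gives

$$\mathbb P(xy\text{ is short})\ge\frac12-\xi-\frac{D/2+\xi}{2k+1}\ge\beta.$$

Fix an outcome with at least $\beta|E|$ short edges. For each short edge, choose a shortest path in $\Gamma'$ between its two places. The union of these paths has fewer edges than the girth of $\Gamma'$, so it is a forest. Root each of its components.

For a short edge $xy$, let $o'$ be the vertex of its path closest to the root, and let $o$ be the image of $o'$ in $\Gamma$. One end of the path is within $k-1$ steps of $o'$. Hence one of $x,y$ is within distance $k-1$ of $o$. Their distances from $o$ differ by exactly one, so we may name them to satisfy

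$$\operatorname{dist}_\Gamma(o,y)=\operatorname{dist}_\Gamma(o,x)-1\le k-1.$$

Charge the edge to the pair formed by its witnessing entry at $x$ and the vertex $o'$.

For a given entry, $o'$ is its place or an ancestor of that place within $2k-1$ steps. There are at most $2k$ choices. The entry and $o'$ determine $x$ and $o$, and Lemma 5(b) leaves at most $3\log_2N$ choices for $y$. Consequently,

$$\frac\beta4\,n^{1+1/k}\le\beta|E|\le6k\,\Xi\log_2N,$$

which is the desired bound. ∎

### A.7 Proof of Proposition 8

Again assume that $N$ is even. Use Lemma 5 with $k=2D$, and define $\lambda>0$ by $e^{\lambda k}=\sqrt\Delta$. Distances in $\Gamma'$ dominate the distances between their images in $\Gamma$. Lemma 5(c) thus gives

$$\mathrm{FGW}(G_x,G_y)\ge(\tfrac12-\xi)\operatorname{dist}_\Gamma(x,y)-\xi,$$

an inequality that is trivial when the left side exceeds $N$. Define

$$K(x,y)=\sum_{R\text{ shared by }G_x,G_y}\exp\big(-2\lambda\|\Psi_R(G_x)-\Psi_R(G_y)\|^2\big).$$

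This matrix is a sum of Gaussian kernel matrices extended by zero, so it is positive semidefinite. Its entries are nonnegative and its trace is at most $Nm$. On edges, $K(x,y)\ge e^{-\lambda D}=\Delta^{-1/4}$. If $\xi$ is small enough, then $K(x,y)\le2m\,e^{-\lambda\operatorname{dist}_\Gamma(x,y)}$ for all $x,y$.

The degree bound and $\Delta e^{-\lambda}\ge1$ give

$$\sum_ye^{-\lambda\operatorname{dist}_\Gamma(x,y)}\le\sum_{i<k}(\Delta e^{-\lambda})^i+Ne^{-\lambda k}\le\frac{(k+2)n}{\sqrt\Delta}.$$

Take the inner product of $K$ with the adjacency matrix of $\Gamma$, and use Lemma 5(a):

$$\frac{n\Delta}2\,\Delta^{-1/4}\le\frac\Delta{2n}\sum_{x,y}K(x,y)+O\big(\sqrt{\Delta\log N}\big)\operatorname{tr}K=O_D\big(nm\sqrt{\Delta\log N}\big).$$

Hence $m\ge c(D)\Delta^{1/4}/\sqrt{\log N}$. Since $\Delta=n^{1/(2D)}$, the proposition follows. ∎
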